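\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\NA}{\mathbb{N}_0}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\lb}{\underline{\alpha}}
\newcommand{\ub}{\overline{\alpha}}
\newcommand{\hlb}{\hat{\underline{\alpha}}}
\newcommand{\hub}{\hat{\overline{\alpha}}}
\newcommand{\ha}{\hat{\alpha}}
\newcommand{\hf}{\hat{f}}
\newcommand{\hv}{\hat{v}}
\newcommand{\hR}{\hat{\mathcal{R}}}
\newcommand{\rr}{\mathbf{rr}}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{A Direct Proof of Optimality Preservation for\\
Lumped Chemical Reaction Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

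\begin{document}
\maketitle

\begin{abstract}
A mass-action chemical reaction network becomes a nonlinear control system
when each kinetic rate may vary over time, independently of the others, in a
bounded nonnegative interval. Larsen, Toller, Tribastone, Tschaikowski and
Vandin showed that lumping such a network by a species equivalence preserves
the optimal values of costs that depend only on time and on block sums of
concentrations. Their proof passes through fluid limits of uncertain Markov
chains. We give a direct proof from the multinomial theorem and the basic
theory of ordinary differential equations. For nonnegative initial conditions,
it shows that the trajectories of the lumped network are exactly the block
sums of the trajectories of the original one. It also recovers an optimal
control of the original network from a lumped one by an explicit affine map
that does not depend on the state.
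\end{abstract}

\section{Introduction}\label{sec:intro}

Chemical reaction networks (CRNs) in biology and epidemiology often have rates
that can be steered, or that are known only up to an interval. Either situation
gives a controlled CRN (CCRN), a polynomial control system with one variable
per species. Optimal control of such systems is expensive, so it is useful to
merge species into blocks and keep only the total concentration of each block.
The difficulty is that different controls may act on species of the same block.
The block sums then need not obey a closed system of ordinary differential
equations (ODEs).

Larsen, Toller, Tribastone, Tschaikowski and Vandin~\cite{source} showed that
it suffices to check a condition called species equivalence at the lower and
at the upper rate bounds. Their main result assumes that the reachable states
are bounded up to the time horizon, and has three parts. Original and lumped
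trajectories match on block sums up to any $\varepsilon>0$; costs expressed in
block sums have the same optimal values; and optimal controls can be recovered
by quadratic programming~\cite[Theorems 3--5]{source}. The proof approximates
both control systems by families of uncertain Markov chains. It then combines
two fluid limit theorems~\cite{EK,BG} with two lumping
theorems~\cite{SE,QEST}.

We prove all three parts by comparing the two vector fields. The steps are:
\begin{itemize}
\item add up the fluxes of all reactions that become the same lumped reaction;
\item observe that, at the lower and at the upper rate bounds, this sum equals
the lumped flux by the multinomial theorem;
\item match all rates in between, using that the sum is linear and
nondecreasing in the rates.
\end{itemize}
Uniqueness of ODE solutions then matches the trajectories with
$\varepsilon=0$, see Fig.~\ref{fig:proof}. The boundedness assumption can be
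dropped if one considers the controls whose solutions exist up to the horizon.

\begin{figure}[t]
\[
\partial_t v=f(v,\alpha)
\quad
\begin{array}{c}
\xrightarrow{\ \ \ha\,=\,P(v,\alpha)\ \ }\\[-4pt]
\xleftarrow[\ \ \ \alpha\,=\,\ell(\ha)\ \ \ \,]{}
\end{array}
\quad
\partial_t\hv=\hf(\hv,\ha)
\]
\caption{Two explicit maps translate controls between the original and the
lumped system. Under either map, $\hv$ is the vector of block sums of $v$.}
\label{fig:proof}
\end{figure}

\emph{Related work.} Species equivalence is due to Cardelli et al.~\cite{SE}.
For fixed rates and at most two reactants, \cite[Theorem 3]{SMB} shows that its
predecessor, syntactic Markovian bisimulation, yields a lumping of the ODEs
once the rates of reactions with two equal reactants are halved. Our
Proposition~\ref{prop:flux} is a computation of that kind for reactions of any
order. For dynamics that are linear in the state, exact matching of
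trajectories in both directions is known for uncertain Markov
chains~\cite{QEST,TAC} and for positive bilinear systems~\cite{bilinear}. Our
two maps are counterparts of the linear ones: $\ell$ is the interpolation
formula of~\cite[Proposition 3]{bilinear}, which builds on~\cite{TAC}, and $P$
is the weighted average familiar from Markov chain aggregation. Passing from
related vector fields to related trajectories is standard in the abstraction
of control systems~\cite{PLS}. The contribution here is to show that these
devices apply to the nonlinear ODEs themselves, one lumped reaction at a time.
We know of no earlier direct proof for the nonlinear case. The
paper~\cite{source} has later conference and journal
versions~\cite{ISoLA,STTT}, whose proofs we were unable to consult. Theorem
numbers and comparisons refer to~\cite{source}.

\emph{Paper outline.} Sections~\ref{sec:ccrn} and~\ref{sec:se} recall CCRNs and
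their lumping. Section~\ref{sec:main} contains the proof, and
Section~\ref{sec:conc} concludes.

\section{Controlled CRNs}\label{sec:ccrn}

A CCRN consists of a finite set $\calS$ of species, a finite set $\calR$ of
reactions, and rate bounds $\lb\le\ub$ in $\RE_{\ge0}^{\calR}$. A reaction
$r=(\rho_r\to\pi_r)$ has reactants $\rho_r\in\NA^{\calS}$ and products
$\pi_r\in\NA^{\calS}$. For a rate vector $a$ in the box $[\lb;\ub]$, the
mass-action vector field, normalized as in~\cite{source}, is
\begin{equation}\label{eq:f}
f(v,a)=\sum_{r\in\calR}a_r\,m_{\rho_r}(v)\,(\pi_r-\rho_r),
\end{equation}
where, with $0^0=1$,
\[
m_\rho(v)=\prod_{A\in\calS}\frac{v_A^{\rho(A)}}{\rho(A)!}.
\]
Throughout, fix a horizon $T>0$ and an initial condition
$v[0]\in\RE_{\ge0}^{\calS}$. A \emph{control} is a measurable function
$\alpha:[0;T]\to[\lb;\ub]$. Solutions of ODEs are locally absolutely continuous
and satisfy the equation almost everywhere.

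We use the following textbook fact~\cite[Appendix C]{Sontag}. Suppose that the
right-hand side of an ODE is measurable in $t\in[0;T]$, and is bounded and
Lipschitz on bounded sets of states, uniformly in $t$. Then each initial
condition has a unique maximal solution, and if this solution is bounded, it is
defined on all of $[0;T]$. We write $v^\alpha$ for the maximal solution of
$\partial_t v=f(v,\alpha)$ with $v(0)=v[0]$, and call $\alpha$
\emph{admissible} if $v^\alpha$ is defined on $[0;T]$.

As is well known, $v^\alpha$ is nonnegative. To see this, let $w$ be the
maximal solution of $\partial_t w=f(w^+,\alpha)$ with $w(0)=v[0]$, where $w^+$
is the componentwise positive part. Whenever $w_A<0$, every reaction with
$\rho_r(A)>0$ has $m_{\rho_r}(w^+)=0$, so $\partial_t w_A\ge0$. Hence no
component becomes negative, and $w=w^+=v^\alpha$.

\section{Species Equivalence}\label{sec:se}

For a partition $\calH$ of $\calS$, define
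$\Lambda:\RE^{\calS}\to\RE^{\calH}$ by
\[
(\Lambda v)_H=\sum_{A\in H}v_A .
\]
We apply $\Lambda$ to multisets too. Its fibers in $\NA^{\calS}$ are the blocks
of the multiset lifting used in~\cite{source}.

For $\pi\ne\rho$, let $\rr_a(\rho,\pi)$ be the sum of $a_r$ over all reactions
$r$ from $\rho$ to $\pi$, and put
$\rr_a(\rho,\rho)=-\sum_{\pi\ne\rho}\rr_a(\rho,\pi)$. For
$\hat\pi\in\NA^{\calH}$, let
\[
\rr_a[\rho,\hat\pi]=\sum_{\pi:\,\Lambda\pi=\hat\pi}\rr_a(\rho,\pi).
\]

\begin{definition}[Species Equivalence~\cite{SE,source}]\label{def:se}
The partition $\calH$ is a CCRN species equivalence if
\begin{equation}\label{eq:se}
\rr_a[A+\rho,\hat\pi]=\rr_a[B+\rho,\hat\pi]
\end{equation}
for both $a\in\{\lb,\ub\}$, all $A,B$ in a common block, all
$\rho\in\NA^{\calS}$ and all $\hat\pi\in\NA^{\calH}$.
\end{definition}

The \emph{image} of a reaction $r$ is
$\Lambda r=(\Lambda\rho_r\to\Lambda\pi_r)$. We call $r$ \emph{silent} if
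$\Lambda\rho_r=\Lambda\pi_r$.

\begin{definition}[Lumped CCRN~\cite{source}]\label{def:lumped}
Let $\calH$ be a CCRN species equivalence, with a representative chosen in each
block. The lumped CCRN has species $\calH$, and its set of reactions $\hR$
consists of the images of the nonsilent reactions. The bounds of
$e=(\rho_e\to\pi_e)\in\hR$ are
\[
\hlb_e=\rr_{\lb}[\rho_e^*,\pi_e],\qquad
\hub_e=\rr_{\ub}[\rho_e^*,\pi_e],
\]
where $\rho_e^*$ is the unique multiset of representatives with
$\Lambda\rho_e^*=\rho_e$.
\end{definition}

In~\cite{source}, one keeps the reactions whose reactants are all
representatives, and merges those with the same image by adding their bounds.
The outcome differs from Definition~\ref{def:lumped} only in reactions with
equal sides or with bounds $[0;0]$. Neither kind contributes to~\eqref{eq:f},
so the control system is the same. We mark its objects with a hat, and always
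start it at $\hv[0]=\Lambda v[0]$.

\begin{example}\label{ex:model}
Consider the five reactions, numbered row by row,
\begin{align*}
2A&\xrightarrow{[2;6]}C, & A+B&\xrightarrow{[0;3]}C, &
A+B&\xrightarrow{[2;3]}D,\\
2B&\xrightarrow{[2;6]}D, & A&\xrightarrow{[0;1]}B .
\end{align*}
The blocks $X=\{A,B\}$ and $Y=\{C,D\}$ form a CCRN species equivalence. Indeed,
each of $2A$, $A+B$ and $2B$ has total bounds $[2;6]$ toward $Y$, and the rate
of the silent reaction $A\to B$ cancels against the diagonal term. The lumped
CCRN has the single reaction $2X\xrightarrow{[2;6]}Y$.
\end{example}

\section{Optimality-preserving Lumping}\label{sec:main}

Define the total flux over a lumped reaction $e\in\hR$ as
\[
\phi_e(v,a)=\sum_{r:\,\Lambda r=e}a_r\,m_{\rho_r}(v).
\]
The next identity is the only place where~\eqref{eq:se} is used.

\begin{proposition}\label{prop:flux}
Let $\calH$ be a CCRN species equivalence. For all $e\in\hR$ and
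$v\in\RE^{\calS}$,
\begin{equation}\label{eq:flux}
\phi_e(v,\lb)=\hlb_e\,m_{\rho_e}(\Lambda v),\quad
\phi_e(v,\ub)=\hub_e\,m_{\rho_e}(\Lambda v).
\end{equation}
\end{proposition}

\begin{proof}
Take any $\rho\in\NA^{\calS}$ with $\Lambda\rho=\rho_e$. Replacing its
molecules by their representatives, one at a time, turns $\rho$ into
$\rho_e^*$. By~\eqref{eq:se}, therefore, $\rr_{\lb}[\rho,\pi_e]=\hlb_e$. Since
$\pi_e\ne\Lambda\rho$, the left-hand side contains no diagonal term: it is the
sum of $\lb_r$ over all $r$ with $\rho_r=\rho$ and $\Lambda r=e$. Grouping
reactions by their reactants, and applying the multinomial theorem in each
block, we get
\begin{align*}
\phi_e(v,\lb)&=\hlb_e\sum_{\rho:\,\Lambda\rho=\rho_e}\
\prod_{A\in\calS}\frac{v_A^{\rho(A)}}{\rho(A)!}\\
&=\hlb_e\prod_{H\in\calH}
\frac{\big(\sum_{A\in H}v_A\big)^{\rho_e(H)}}{\rho_e(H)!}
=\hlb_e\,m_{\rho_e}(\Lambda v).
\end{align*}
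The same computation applies to $\ub$.
\end{proof}

We now define the maps of Fig.~\ref{fig:proof}. The \emph{projection} $P$
divides the total flux by the lumped monomial. For $v\ge0$ and
$a\in[\lb;\ub]$, let
\[
P(v,a)_e=\frac{\phi_e(v,a)}{m_{\rho_e}(\Lambda v)},
\]
with $P(v,a)_e=\hlb_e$ if the denominator is zero.

The \emph{lift} $\ell$ gives each reaction the relative position in its
interval that its image has. For $\hat a\in[\hlb;\hub]$, write
$\hat a_e=(1-\theta_e)\hlb_e+\theta_e\hub_e$ with $\theta_e\in[0;1]$, taking
$\theta_e=0$ if $\hlb_e=\hub_e$. Let
\[
\ell(\hat a)_r=
\begin{cases}
(1-\theta_e)\lb_r+\theta_e\ub_r & \text{if }\Lambda r=e\in\hR,\\
\lb_r & \text{if $r$ is silent.}
\end{cases}
\]
Note that $P$ is Borel measurable, and that $\ell$ is affine with values in
$[\lb;\ub]$.

\begin{proposition}\label{prop:match}
Let $\calH$ be a CCRN species equivalence. The identity
\begin{equation}\label{eq:match}
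\Lambda f(v,a)=\hf(\Lambda v,\hat a)
\end{equation}
holds in each of the following cases.
\begin{enumerate}
\item $v\ge0$, $a\in[\lb;\ub]$ and $\hat a=P(v,a)$. Moreover,
$\hat a\in[\hlb;\hub]$ in this case.
\item $v\in\RE^{\calS}$, $\hat a\in[\hlb;\hub]$ and $a=\ell(\hat a)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Applying $\Lambda$ to~\eqref{eq:f} removes the silent reactions and leaves
$\Lambda f(v,a)=\sum_{e\in\hR}\phi_e(v,a)(\pi_e-\rho_e)$. So~\eqref{eq:match}
follows if, for every $e\in\hR$,
\begin{equation}\label{eq:goal}
\phi_e(v,a)=\hat a_e\,m_{\rho_e}(\Lambda v).
\end{equation}
In case 1), $\phi_e(v,\cdot)$ is nondecreasing because $v\ge0$.
Thus~\eqref{eq:flux} gives
\[
\hlb_e\,m_{\rho_e}(\Lambda v)\le\phi_e(v,a)\le\hub_e\,m_{\rho_e}(\Lambda v).
\]
This yields $\hat a_e\in[\hlb_e;\hub_e]$ and~\eqref{eq:goal}, both sides of
which vanish if $m_{\rho_e}(\Lambda v)=0$. In case 2), linearity gives
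\[
\phi_e(v,a)=(1-\theta_e)\,\phi_e(v,\lb)+\theta_e\,\phi_e(v,\ub),
\]
and~\eqref{eq:flux} turns this into~\eqref{eq:goal}.
\end{proof}

\begin{example}
In Example~\ref{ex:model}, the projection is the weighted average
\[
P(v,a)=\frac{a_1v_A^2+2(a_2+a_3)v_Av_B+a_4v_B^2}{(v_A+v_B)^2}
\]
of the numbers $a_1,\,a_2+a_3,\,a_4\in[2;6]$. The lift of $\hat a=2+4\theta$ is
$(2+4\theta,\,3\theta,\,2+\theta,\,2+4\theta,\,0)$, which makes all three
numbers equal to $\hat a$.
\end{example}

\subsection{Proof of Optimality Preservation}

\begin{theorem}[Exact Lumping]\label{thm:traj}
Let $\calH$ be a CCRN species equivalence, $v[0]\ge0$ and
$\hv[0]=\Lambda v[0]$.
\begin{enumerate}
\item If $\alpha$ is admissible, then $\ha(t)=P(v^\alpha(t),\alpha(t))$ is an
admissible lumped control, and $\Lambda v^\alpha=\hv^{\ha}$ on $[0;T]$.
\item A lumped control $\ha$ is admissible if and only if
$\alpha(t)=\ell(\ha(t))$ is, and then $\Lambda v^\alpha=\hv^{\ha}$ on $[0;T]$.
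\end{enumerate}
\end{theorem}

\begin{proof}
In both cases $\alpha$ and $\ha$ are measurable and respect their bounds.
By~\eqref{eq:match},
\[
\partial_t(\Lambda v^\alpha)=\Lambda f(v^\alpha,\alpha)
=\hf(\Lambda v^\alpha,\ha).
\]
By uniqueness, $\hv^{\ha}$ exists and equals $\Lambda v^\alpha$ wherever
$v^\alpha$ is defined. It remains to show in 2) that $\alpha$ is admissible if
$\ha$ is. Since $v^\alpha\ge0$, we have
$\|v^\alpha(t)\|_1=\|\hv^{\ha}(t)\|_1$. So $v^\alpha$ is bounded, and hence
defined on $[0;T]$.
\end{proof}

\begin{remark}\label{rem:bounded}
In~\cite{source}, the states reachable up to time $T$ are assumed to lie in a
fixed ball. Then every control is admissible and, by 2), so is every lumped
control. Theorem~\ref{thm:traj} therefore gives~\cite[Theorem 3]{source} with
error zero, and under that assumption the word ``admissible'' can be omitted
below.
\end{remark}

Given a continuous running cost $L$ and a continuous final cost $K$, the cost
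of an admissible control is
\[
J_\alpha=\int_0^T L(t,v^\alpha(t))\,dt+K(v^\alpha(T)).
\]
A control is \emph{optimal} if it minimizes the cost among admissible controls.
We assume that
\begin{equation}\label{eq:cost}
L(t,v)=\hat L(t,\Lambda v),\qquad K(v)=\hat K(\Lambda v),
\end{equation}
and define the lumped cost $\hat J_{\ha}$ from $\hat L$ and $\hat K$. This
covers the costs of~\cite[Theorem 4]{source}, which are differentiable with
equal partial derivatives within each block. Indeed, their derivatives along
$\ker\Lambda$ vanish, so they are constant on the fibers of $\Lambda$.

\begin{theorem}[Value Preservation]\label{thm:value}
Under the assumptions of Theorem~\ref{thm:traj} and~\eqref{eq:cost},
\[
\{J_\alpha\mid\alpha\text{ admissible}\}
=\{\hat J_{\ha}\mid\ha\text{ admissible}\}.
\]
In particular, the two sets have the same infimum and the same supremum.
\end{theorem}

\begin{proof}
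By~\eqref{eq:cost}, $\Lambda v^\alpha=\hv^{\ha}$ implies
$J_\alpha=\hat J_{\ha}$. The two parts of Theorem~\ref{thm:traj} thus give the
two inclusions.
\end{proof}

\subsection{Reconstruction of Optimal Controls}

The lift already reconstructs optimal controls. Once the images $\Lambda r$ are
tabulated, evaluating it takes $O(|\calR|)$ arithmetic operations. We also
derive the feedback law of~\cite[Theorem 5]{source}. Given an optimal lumped
control $\ha$ with solution $\hv=\hv^{\ha}$, that law picks the rates at state
$v$ and time $t$ from the set
\[
M(v,t)=\argmin_{a\in[\lb;\ub]}
\big\|\Lambda f(v,a)-\hf(\hv(t),\ha(t))\big\|_2^2 .
\]
As $f$ is linear in $a$, this is a convex quadratic program. Such programs are
solvable in polynomial time when their data are rational~\cite{KTK}. We say
that a control $\alpha$ \emph{follows} $M$ if $\alpha(t)\in M(v^\alpha(t),t)$
for almost all $t$ at which $v^\alpha$ is defined.

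\begin{theorem}[Control Reconstruction]\label{thm:rec}
Under the assumptions of Theorem~\ref{thm:value}, the following hold.
\begin{enumerate}
\item For all $v\in\RE^{\calS}$ and $\hat a\in[\hlb;\hub]$,
\[
\min_{a\in[\lb;\ub]}\|\Lambda f(v,a)-\hf(\Lambda v,\hat a)\|_\infty=0 .
\]
\item If $\ha$ is an optimal lumped control, then $\ell(\ha(\cdot))$ is an
optimal control, and it follows $M$.
\item For such $\ha$, every control $\alpha$ that follows $M$ is admissible and
optimal, and $\Lambda v^\alpha=\hv$.
\end{enumerate}
\end{theorem}

\begin{proof}
For 1), take $a=\ell(\hat a)$ in~\eqref{eq:match}.

For 2), let $\alpha=\ell(\ha(\cdot))$. Theorem~\ref{thm:traj} gives
$\Lambda v^\alpha=\hv$, so $J_\alpha=\hat J_{\ha}$, which is the minimal cost
by Theorem~\ref{thm:value}. By~\eqref{eq:match}, $\alpha(t)$ achieves the value
zero in the program defining $M(v^\alpha(t),t)$.

For 3), let $v=v^\alpha$ and $d=\Lambda v-\hv$. The minimizer $\alpha(t)$ does
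at least as well as $\ell(\ha(t))$. Hence, almost everywhere on any compact
interval $[0;\tau]$ on which $v$ is defined,
\begin{align*}
\|\partial_t d\|_2
&\le\|\Lambda f(v,\ell(\ha))-\hf(\hv,\ha)\|_2\\
&=\|\hf(\Lambda v,\ha)-\hf(\hv,\ha)\|_2\le C\|d\|_2 ,
\end{align*}
where $C$ is a Lipschitz constant of $\hf$ on a ball containing both curves.
Since $d(0)=0$, Gronwall's inequality gives $d=0$. Thus $\|v\|_1=\|\hv\|_1$ is
bounded, so $\alpha$ is admissible, and it is optimal as in 2).
\end{proof}

\begin{remark}
In~\cite{source}, the minimizer is written as a function $a(v,t)$, although
$M(v,t)$ may have many elements. By 2), the closed loop has a solution if ties
are resolved in favor of $\ell(\ha(t))$. An arbitrary rule may leave it without
one. Take $\emptyset\to A$ and $\emptyset\to B$ with bounds $[0;1]$, the single
block $\{A,B\}$, zero costs, $v[0]=0$ and $\ha\equiv1$. Select the minimizer
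$(0,1)$ when $v_A\ge v_B$, and $(1,0)$ otherwise. For a solution, $x=v_A-v_B$
would satisfy $\partial_t(x^2)=-2|x|\le0$. This forces $x\equiv0$ and
contradicts $|\partial_t x|=1$. For this reason Theorem~\ref{thm:rec} states
existence and optimality separately.
\end{remark}

\section{Conclusion}\label{sec:conc}

Optimality preservation under CCRN species equivalence follows from the
polynomial identity~\eqref{eq:flux}. Monotonicity in the rates maps original
controls to lumped ones, and linearity maps lumped controls back. This
proves~\cite[Theorems 3--5]{source} with exact matching of trajectories and an
explicit reconstruction of controls. The notion of equivalence and the lumped
control system are unchanged, so the result applies to every partition computed
by the algorithm of~\cite{source}.

\end{document}
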